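\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\alg}{\mathsf{TukeyEM}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\vol}{\mathsf{vol}}
\newcommand{\indic}[1]{\mathbf{1}_{#1}}

\title{An Easy Privacy Proof for\\ Tukey Depth Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\alg$ algorithm of Amin, Joseph, Ribero, and Vassilvitskii performs differentially private linear regression without bounds on the data. It fits $m$ models, runs a noisy test, and samples a point that lies deep among the models. Its existing privacy analyses pass through a set of ``unsafe'' databases and a lower bound on the distance to that set. In this paper, we give a short, self-contained proof that uses neither. One intermediate distribution and one volume estimate yield $(\eps,\delta)$-differential privacy with the original test and constants, and the runtime on $n$ records of dimension $d$ is the original $O(d^2n+dm\log(m))$. The guarantee depends on how the partition and the sampling exponent are matched to the definition of neighboring databases. We make this dependence explicit and show that two readings of the original statement are false.
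\end{abstract}

\section{Introduction}
\label{sec:intro}
Most algorithms for differentially private (DP) linear regression ask for data bounds or tuned hyperparameters. The $\alg$ algorithm of \citet{AJRV23} asks only for a number of models $m$. It splits the data into $m$ subsets, fits ordinary least squares (OLS) on each, and aggregates the models using propose-test-release (PTR)~\citep{DL09} followed by an exponential mechanism~\citep{MT07} restricted to points of large depth.

The restriction depends on the data, and this is what makes privacy hard to prove. The existing argument calls a database safe if the restricted mechanism behaves similarly on all of its neighbors. It shows that a condition on weights implies safety, that a condition on volumes implies the weight condition throughout a Hamming ball, and that the resulting radius has low sensitivity. It then applies PTR and composition. The first two steps are imported from \citet{BGSUZ21}, and one of them must be reopened to handle monotonic scores.

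Our aim is a proof that a reader can check in full without consulting another paper. Privacy concerns two databases at a time, and the argument below never looks at a third.

\subsection{Contributions}
The test in $\alg$ adds noise to an integer $K$ computed from volumes. If $K\le 0$, the test passes with probability at most $\delta$, so the sampler does not matter. If $K\ge1$, we turn the sampler into its neighbor's by changing first its support and then its weights. Changing the support costs an additive $\delta$, directly from the inequality that defines $K$. Changing the weights on a fixed support is the ordinary exponential mechanism.

To state the result, we distinguish two ways of spreading records over the subsets. The \emph{independent} partition sends each record to a uniformly random subset. The \emph{balanced} partition shuffles the records and deals them out in turn.

\begin{theorem}
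\label{thm:main}
Let $\eps>0$ and $0<\delta<1$. With the constants in the pseudocode of \citet{AJRV23}, $\alg$ runs in time $O(d^2n+dm\log(m))$ and satisfies $(\eps,\delta)$-DP with respect to
\begin{enumerate}
\item adding or removing a record, under the independent partition;
\item replacing a record, under either partition;
\item adding or removing a model from the input to the aggregation, with the depth cutoff held fixed.
\end{enumerate}
Item 3 remains true if the sampler's exponent is doubled.
\end{theorem}

Two remarks relate this to Theorem 1.1 of \citet{AJRV23}. First, their lemmas compare collections that differ by adding or removing one \emph{model}, and their main text, unlike their pseudocode, uses the doubled exponent. Item 3 is therefore the statement that their argument addresses. Items 1 and 2 supply the passage from models to records.

Second, the conditions in items 1 and 2 cannot simply be dropped. The original paper pairs add-remove neighbors with an even partition. If ``even'' means balanced, one added record can change two models. In that case we prove $(2\eps,\delta)$-DP and not $(\eps,\delta)$-DP, because the latter is false in general, with either exponent (Lemma~\ref{lem:balanced}). Item 2 is likewise false with the doubled exponent (Lemma~\ref{lem:doubled}). These counterexamples are in the Appendix and play no part in the proof.

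\subsection{Related Work}
$\alg$ follows the subsample-and-aggregate template of \citet{NRS07} and extends the private Theil--Sen estimator of \citet{AMSSV22}. The algorithm, the statistic $K$, and the observation that nested depth regions make $K$ insensitive are all due to \citet{AJRV23}.

The closest analysis is that of \citet{BGSUZ21}, who introduced the restricted exponential mechanism. Their Lemma 3.7 derives safety from a weight condition, turning $\delta$ into $4e^\eps\delta$, and their Lemma 3.8 derives distance to unsafety from a volume ratio. The idea of using that ratio to bound the weight near the boundary of the support is theirs, and it reappears in our Equation~\ref{eq:boundary}. Our proof differs in applying the estimate only to the input itself, and in changing the support separately from the weights. The first change removes safety and Hamming distance, and the second removes the factor $4e^\eps$. \citet{LKO22} and \citet{AUZ23} extend the approach of \citet{BGSUZ21} to other scores.

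Two later works refine the same test. \citet{DGJ23} tighten the lower bound on distance to unsafety, and \citet{BZ25} implement it for mean estimation under swap neighbors. Both keep the safety framework. For runtime, we borrow from \citet{BZ25} the device of sampling from nested regions instead of regions of exact depth.

\section{Preliminaries}
\label{sec:prelims}
A database consists of $n$ records $(x,y)\in\R^d\times\R$. Two databases are \emph{add-remove neighbors} if one is the other plus a record, and \emph{swap neighbors} if one is the other with a record replaced.

\begin{definition}[\citet{DMNS06}]
A mechanism $\mathcal M$ is \emph{$(\eps,\delta)$-DP} for a neighbor relation if $\Prob[\mathcal M(D)\in E]\le e^\eps\,\Prob[\mathcal M(D')\in E]+\delta$ for all neighbors $D,D'$ and all events $E$.
\end{definition}

\begin{definition}[\citet{AJRV23}]
Given a finite list $B$ of models in $\R^d$, the \emph{approximate Tukey depth} of $z\in\R^d$ is
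\[
T(z)=\min_{j\in[d]}\ \min\bigl(\#\{\beta\in B:\beta_j\le z_j\},\ \#\{\beta\in B:\beta_j\ge z_j\}\bigr).
\]
We write $R_i=\{z:T(z)\ge i\}$ and $V_i=\vol(R_i)$. Thus $V_0=\infty$, and $V_i$ is nonincreasing in $i$.
\end{definition}

Primes denote the same objects for a second list $B'$. One more definition lets us treat all neighbor relations together.

\begin{definition}
Lists $B$ and $B'$ are \emph{$(s,r)$-close}, for positive integers $s$ and $r$, if $|T-T'|\le s$ everywhere and the values of $T-T'$ lie in an interval of length $r$.
\end{definition}

Adding a model raises every count, and hence the depth, by $0$ or $1$. So adding or removing a model gives $(1,1)$-close lists, and replacing at most $s$ models gives $(s,2s)$-close lists.

Our runtimes charge unit cost for real arithmetic, exponentials, logarithms, and uniform random draws.

\section{Main Algorithm}
\label{sec:algorithm}
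Fix $m\ge4$, the cutoff $t=\lfloor m/4\rfloor$, the tolerance $\eta=\delta/(8e^{\eps/2})$, and the exponent $\lambda=\eps/4$. The doubled exponent is $\lambda=\eps/2$. The analysis will use only $t\ge1$, $\eta\le\delta$, and $\lambda\ge\eps/4$. With its subroutines written out, $\alg$ proceeds as follows.
\begin{enumerate}
\item Partition the records into $m$ subsets, and let $B$ list their OLS models.\footnote{A subset with singular $X^TX$ receives the model $0$. Privacy holds for any rule that computes each model from its own subset, including rules that perturb the models with independent noise.}
\item Let $K$ be the largest $k\in\{0,\ldots,t-1\}$ for which some integer $g\ge1$ satisfies
\begin{equation}
\label{eq:test}
V_{t+k+g+1}>0\qquad\text{and}\qquad V_{t-k-1}\le \eta\, e^{\eps g/4}\,V_{t+k+g+1}.
\end{equation}
If there is no such $k$, let $K=-1$.
\item Draw Laplace noise $Z$ of scale $2/\eps$. If $K+Z<\frac2\eps\log\frac1{2\delta}$, return $\bot$.
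\item Return a point of $R_t$ with density proportional to $e^{\lambda T}$, or $\bot$ if $V_t=0$.
\end{enumerate}
For a fixed list $B$, let $p$ be the probability of reaching Step 4 and let $Q$ be the output distribution of Step 4. The output distribution of Steps 2--4 is then
\begin{equation}
\label{eq:output}
P(E)=(1-p)\indic{\bot\in E}+p\,Q(E).
\end{equation}
The next three subsections treat $V$, $p$, and $Q$ in turn.

\subsection{Computing Volumes}
Let $S_{j,1}\le\cdots\le S_{j,m}$ be the sorted $j$th coordinates of the models. By the definition of depth,
\begin{equation}
\label{eq:box}
R_i=\prod_{j=1}^d\,[S_{j,i},\,S_{j,m+1-i}]\qquad(1\le i\le m),
\end{equation}
where an interval with reversed endpoints is empty. In particular, $V_i$ is finite for $i\ge1$ and zero for $i>m/2$.

\subsection{Applying Propose-Test-Release}
We need two facts about the test.

\begin{lemma}
\label{lem:test}
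If $K\le0$, then $p\le\delta$. If $B$ and $B'$ are $(s,r)$-close, then $p\le e^{s\eps/2}p'$ and $1-p\le e^{s\eps/2}(1-p')$.
\end{lemma}
\begin{proof}
The first claim follows from $\Prob[Z\ge x]\le\frac12e^{-\eps x/2}$, which holds for every real $x$.

For the second, closeness gives $V'_{i+s}\le V_i\le V'_{i-s}$. So if $(k,g)$ satisfies Equation~\ref{eq:test} for $B$ and $k\ge s$, then $(k-s,g)$ satisfies it for $B'$. Together with $K'\ge-1$, this gives $K'\ge K-s$, and by symmetry $|K-K'|\le s$. A shift by at most $s$ changes the density of $Z$ by a factor of at most $e^{s\eps/2}$.
\end{proof}

\subsection{Sampling}
Define $\mu(F)=\int_Fe^{\lambda T(z)}\,dz$ and $\mu(E\mid F)=\mu(E\cap F)/\mu(F)$. Abbreviate $R=R_t$ and $R'=R'_t$. We compare $Q=\mu(\cdot\mid R)$ with $Q'=\mu'(\cdot\mid R')$ through the intermediate distribution $\mu(\cdot\mid R')$.

\begin{lemma}
\label{lem:sample}
If $B$ and $B'$ are $(s,r)$-close with $s\le2$, and $K\ge1$, then $Q(E)\le e^{r\lambda}Q'(E)+\delta$ for every event $E$.
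\end{lemma}
\begin{proof}
Choose $g$ so that $(K,g)$ satisfies Equation~\ref{eq:test}, and put $i=t+K+g+1$. Both $R$ and $R'$ contain $R_i$, so both have positive volume. A point in exactly one of them has $t-2\le T\le t+1$. Since $V_{t-2}\le V_{t-K-1}\le\delta e^{\lambda g}V_i$, their symmetric difference satisfies
\begin{equation}
\label{eq:boundary}
\mu(R\,\triangle\,R')\le e^{\lambda(t+1)}V_{t-2}\le\delta\,e^{\lambda i}V_i\le\delta\,\mu(R).
\end{equation}
We first change the support. Using $\mu(R')\le\mu(R)+\mu(R'\setminus R)$ and $\mu(E\mid R')\le1$,
\[
\mu(E\cap R)\le\mu(E\mid R')\,\mu(R')+\mu(R\setminus R')\le\mu(E\mid R')\,\mu(R)+\mu(R\,\triangle\,R').
\]
Dividing by $\mu(R)$ gives $Q(E)\le\mu(E\mid R')+\delta$.

We then change the weights. Closeness gives $c\mu'\le\mu\le ce^{r\lambda}\mu'$ for some constant $c>0$, so $\mu(E\mid R')\le e^{r\lambda}\mu'(E\mid R')=e^{r\lambda}Q'(E)$.
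\end{proof}

\subsection{Overall Algorithm}
The two lemmas give the following more detailed form of Theorem~\ref{thm:main}.

\begin{theorem}
\label{thm:full}
$\alg$ runs in time $O(d^2n+dm\log(m))$. In each setting below it is $(\eps^*,\delta)$-DP, where $\eps^*=s\eps/2+r\lambda$.
\begin{center}
\upshape
\begin{tabular}{llccc}
\toprule
Change & Partition & $(s,r)$ & $\eps^*$ at $\lambda=\eps/4$ & $\eps^*$ at $\lambda=\eps/2$\\
\midrule
add or remove a record & independent & $(1,2)$ & $\eps$ & $3\eps/2$\\
replace a record & either & $(1,2)$ & $\eps$ & $3\eps/2$\\
add or remove a model ($t$ fixed) & --- & $(1,1)$ & $3\eps/4$ & $\eps$\\
add or remove a record & balanced & $(2,4)$ & $2\eps$ & $3\eps$\\
\bottomrule
\end{tabular}
\end{center}
\end{theorem}
\begin{proof}
\emph{Privacy.} Let $B$ and $B'$ be $(s,r)$-close with $s\le2$. Then
\[
p\,Q(E)\le e^{\eps^*}p'\,Q'(E)+\delta.
\]
Indeed, if $K\le0$ the left side is at most $\delta$, and if $K\ge1$ we multiply Lemma~\ref{lem:sample} by $p\le\min(1,e^{s\eps/2}p')$. Since also $1-p\le e^{\eps^*}(1-p')$, Equation~\ref{eq:output} gives $P(E)\le e^{\eps^*}P'(E)+\delta$. This proves the third row.

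For the other rows, we average this inequality over a coupling of the two partitions. In the first two rows, use the same random choices for both databases, so that at most one subset differs. In the last row, take a uniform shuffle of the smaller database, append the new record, and exchange it with the record at a uniform position in $[n+1]$. This is the last step of a Fisher--Yates shuffle, so the result is a uniform shuffle of the larger database, and at most two subsets differ.

\emph{Runtime.} Partitioning takes time $O(dn+m)$. A subset of $n_i\ge d$ records costs $O(d^2n_i+d^3)=O(d^2n_i)$, and a smaller subset is singular and costs $O(d)$. Sorting and Equation~\ref{eq:box} give all volumes in time $O(dm\log(m))$. One backward pass computes $M_i=\max_{l\ge i}e^{\eps l/4}V_l$. A given $k$ satisfies Equation~\ref{eq:test} for some $g$ exactly when $0<e^{\eps(t+k+1)/4}V_{t-k-1}\le\eta M_{t+k+2}$, so finding $K$ takes time $O(m)$. Finally,
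\[
e^{\lambda T}\indic{R_t}=\sum_{i\ge t}c_i\indic{R_i},\qquad\text{where } c_t=e^{\lambda t}\text{ and }c_i=e^{\lambda i}-e^{\lambda(i-1)}\text{ for }i>t.
\]
Step 4 can therefore draw $i$ with probability proportional to $c_iV_i$ and return a uniform point of the box $R_i$, in time $O(m+d)$.
\end{proof}

\section{Future Directions}
The privacy proof uses nothing about Tukey depth beyond closeness and finite volumes, so it applies to other bounded integer scores with these properties. It also permits $\eta=\delta$, which makes the test easier to pass; we have not measured the practical effect. Our counterexamples use large $\eps$ and the balanced partition. We leave open whether the entries above $\eps$ in Theorem~\ref{thm:full} can be lowered for small $\eps$, or for the independent partition.

\section{Appendix}
This appendix gives the two counterexamples mentioned in the introduction. Both use the balanced partition with $m=40$, $t=10$, $\eps\ge4$, and $\delta=e^{-\eps/2}/2$. Then $\eta=e^{-\eps}/16$ and the threshold in Step 3 equals $1$. We record three consequences.
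\begin{enumerate}
\item[(a)] If $V_8=V_{19}>0$, then $(k,g)=(1,7)$ satisfies Equation~\ref{eq:test}, so $p\ge1/2$.
\item[(b)] If $K=-1$, then $p=e^{-\eps}/2$.
\item[(c)] If $K\ge0$, then $V_{9-K}\le e^{9\eps/4}V_{10}$, because $V_{21}=0$ forces $g\le9$ in Equation~\ref{eq:test}.
\end{enumerate}
In both examples, $L$ is sufficiently large as a function of $\eps$.

\subsection{Doubling the Exponent}
Replacing a model can raise the depth in one place and lower it in another, so monotonicity does not apply.

\begin{lemma}
\label{lem:doubled}
With the parameters above, $d=1$, and $\lambda=\eps/2$, $\alg$ is not $(\eps,\delta)$-DP for swap neighbors.
\end{lemma}
\begin{proof}
Take $40$ records with feature $1$, so that the models are the labels. Let $D$ have labels $-L,-1,0,1$ with multiplicities $8,12,2,18$. Obtain $D'$ by changing one $-L$ to $1$, and let $E=(0,1)$.

For $D'$, both $(-1,0)$ and $(0,1)$ have depth $19$, and $V'_8=V'_{19}=2$. So $Q'(E)=1/2$, and (a) gives $P'(E)\ge1/4$. For $D$, these intervals have depths $20$ and $18$, so $Q(E)\le e^{-2\lambda}=e^{-\eps}$. Moreover $V_8=L+1$ and $V_{10}=2$, so (c) forces $K\le0$, and $p\le\delta$ by Lemma~\ref{lem:test}. Thus $e^\eps P(E)+\delta\le2\delta<1/4\le P'(E)$.
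\end{proof}

\subsection{Balanced Partitions and Add-Remove Neighbors}
In the next example, changing two models lets the test consume the whole privacy budget, and the sampler then leaks more. Every subset that can occur has invertible $X^TX$, so the convention for singular subsets is irrelevant.

\begin{lemma}
\label{lem:balanced}
With the parameters above, $d=2$, $\lambda\in\{\eps/4,\eps/2\}$, and $\eps$ sufficiently large, $\alg$ is not $(\eps,\delta)$-DP for add-remove neighbors.
\end{lemma}
\begin{proof}
View a record $(x,y)$ as the line $\{z:\langle x,z\rangle=y\}$. The OLS model of two nonparallel lines is their intersection, however the records are scaled. Let $D$ consist of the $80$ lines
\[
h:\ z_2=-L,\qquad a:\ z_1+z_2=L,\qquad \ell_\sigma:\ z_2-u_\sigma=\sigma(z_1-u_\sigma)\quad(\sigma=2,\ldots,79),
\]
where $u_\sigma=1$ for $\sigma\le37$, $u_\sigma=0$ for $38\le\sigma\le63$, and $u_\sigma=-L$ for $\sigma\ge64$. Obtain $D'$ by adding the line $v:z_1=1$. No two of these lines are parallel. Let $\rho=e^{-\lambda/2}$ and $E=(0,\rho)^2$.

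The point $z^*=(\rho,\rho)$ lies inside the triangle bounded by $h$, $a$, and $\ell_{79}$. Represent its sides by records $(x_i,y_i)$ whose $x_i$ are outward normals summing to zero. Each residual $y_i-\langle x_i,z^*\rangle$ is positive, and we divide each record by the square root of its residual. The normal equations at $z^*$ then reduce to $\sum_ix_i=0$, so these three rescaled records have OLS model $z^*$. We use this scaling in both databases.

\emph{Lower bound for $D'$.} With a probability $c>0$ that does not depend on $\eps$ or $L$, the subsets are
\[
\{h,a,\ell_{79}\},\quad\{v,\ell_{78}\},\quad\{\ell_2,\ell_3\},\ \{\ell_4,\ell_5\},\ \ldots,\ \{\ell_{76},\ell_{77}\}.
\]
The models are then $z^*$, the point $(1,78+77L)$, and $18$, $13$, and $7$ copies of $(1,1)$, $(0,0)$, and $(-L,-L)$ respectively. Hence $R'_8=R'_{19}=[0,1]^2$ and $R'_{20}=[0,\rho]^2$. Since $\rho^2e^\lambda=1$, we have $Q'(E)\ge1/2$. By (a), $\Prob[\alg(D')\in E]\ge c/4$.

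\emph{Upper bound for $D$.} Fix any partition of $D$ into pairs. For $\sigma<\tau$, the lines $\ell_\sigma$ and $\ell_\tau$ meet at $(u_\tau-w,\,u_\tau-\tau w)$, where $w=(\sigma-1)(u_\sigma-u_\tau)/(\tau-\sigma)\ge0$. The remaining intersections are
\begin{gather*}
h\cap\ell_\sigma=\Bigl(u_\sigma-\frac{L+u_\sigma}{\sigma},\,-L\Bigr),\qquad a\cap h=(2L,-L),\\
a\cap\ell_\sigma=\Bigl(\frac{L+(\sigma-1)u_\sigma}{\sigma+1},\,\frac{\sigma L-(\sigma-1)u_\sigma}{\sigma+1}\Bigr).
\end{gather*}
None of these points has a coordinate in $(0,1)$, so $T$ is constant on $(0,1)^2$. If the constant is below $10$, then $P(E)=0$. Assume otherwise, so that $(0,1)^2\subseteq R_{10}$ and $Q(E)\le\rho^2=e^{-\lambda}$.

The $17$ lines $h,\ell_{64},\ldots,\ell_{79}$ occupy at least $9$ pairs. The model of each such pair has both coordinates at most $-L/100$, except that a pair containing $a$ has only one such coordinate. Since at most one pair contains $a$, some $j$ has $S_{j,9}\le-L/100$, and thus $V_9\ge L/100$.

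If $K=-1$, then (b) gives $P(E)\le e^{-\eps-\lambda}$. If $K\ge0$, then (c) gives $V_{10}\ge e^{-9\eps/4}L/100$, so $P(E)\le Q(E)\le e^{10\lambda}/V_{10}\le e^{-\eps-\lambda}$ for large $L$. Averaging over partitions,
\[
e^\eps\,\Prob[\alg(D)\in E]+\delta\le e^{-\lambda}+\delta,
\]
which is below $c/4$ once $\eps$ is large enough.
\end{proof}

\end{document}
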